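# Sharp Ultimate Bounds and Limit Cycles of a Two-Neuron Controller for Minimum-Phase Linear Systems of Relative Degree One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the steady state of a linear plant controlled by two leaky integrate-and-fire neurons with spike amplitude $\alpha$, threshold $\Delta$ and leak $\mu$. The available ultimate bounds are at least the size of one state jump, whereas persistent spiking only forces half that size. For unstable first-order plants, we compute the exact ultimate bound for all stabilizing parameters. We then consider minimum-phase plants of relative degree one and any order, with $\Delta/\alpha$ small. For fixed $\mu>0$, no pole at the origin, and initial states outside a family of slabs that shrink with $\Delta$, the outcome depends on the parity of the number of unstable poles. If it is odd, solutions converge to a single limit cycle and the ultimate bound is half a jump, up to $O(\Delta)$. If it is even, solutions that keep spiking have an ultimate bound of a full jump, up to $O(\Delta)$. For the same class of plants, the leak $\mu=\alpha/(2\Delta)$ makes the output bound asymptotically optimal for every initial state, also under bounded disturbances. Finally, for any plant and $\mu>0$, bounded solutions have a dwell-time between all spikes.

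## I. Introduction

Control by identical pulses goes back to pulse-frequency modulation [1], [2] and to the neuron servo of [3], and it has returned with the development of neuromorphic hardware. Since only the timing of the pulses is free, an unstable plant can be stabilized only in a practical sense. The ultimate bound is therefore the basic measure of accuracy.

Petri, Scheres, Steur and Heemels [4] modeled a linear plant in feedback with two leaky integrate-and-fire neurons as a hybrid system. For $\dot x=ax+u$ with $a>0$ and $(a+\mu)\Delta<\alpha$, they proved semi-global practical stability with ultimate bound $2\alpha$, together with a dwell-time. Eilers, Stapmanns, Dias and Pfister [5] obtained global practical stability whenever $a\Delta<\alpha$, and lowered the bound to $\alpha$ when $(a+\mu)\Delta\le\alpha$. They also treated higher-order and nonlinear plants by comparison with a continuous feedback loop. Related emulation results appear in [6] for neurons without leak and in [7] for nonlinear plants. Asymptotic stability is obtained in [8] by giving up the fixed amplitude.

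These analyses treat the spiking mechanism as a bounded perturbation or estimate its effect from above, so they do not identify the steady state. For an input vector $B$, the bounds for linear plants in [5] are never below $\alpha|B|$, which is twice the elementary lower limit. They also diverge as $\mu\to\infty$, and the inter-spike times in [5] are bounded only for each neuron separately. The aim of this work is to determine how accurate the controller of [4] actually is.

Our first contribution is an exact version of the main theorem of [4]. For $\mu>0$, the ultimate bound is the root of one scalar equation. Under the hypotheses of [4] it is at most $(\alpha+(a+\mu)\Delta)/2$, and no persistent spike train with the same amplitude and steady-state dwell-time does better.

Our second contribution concerns minimum-phase plants of relative degree one and arbitrary order, with $\Delta/\alpha$ small. We find a phase variable that does not jump and is driven only by the leak. Outside explicit slabs of initial states, it determines the ultimate bound of persistently spiking solutions up to $O(\Delta)$. The optimal value $\alpha|B|/2$ is reached when the sign of the leak matches the parity of the number of unstable poles, provided there is no pole at the origin. We also give a condition under which no slab has to be excluded, and a choice of leak that is asymptotically optimal for the output from all initial states. In addition, the dwell-time of [4] is extended to bounded solutions of any plant when $\mu>0$.

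Several ideas are borrowed. The first-order threshold equation is from [4]. The cancellation of plant jumps against neuron resets is from [5], where the alternation of spikes in the first-order case is also observed. Firing when the error reaches half a spike is the rule of spike coding networks [9], [10], and it motivates the leak in Theorem 3. Periodic modes of pulse-modulated loops are a classical subject [1], [2], but we are not aware of the results below in that literature.

Section II fixes the notation and Section III recalls the model. Section IV states the results, Section V gives examples, and Section VI concludes. All proofs of the results in Section IV are in the Appendix.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\operatorname{dist}(s,\mathcal S)$ for the distance from $s$ to a set $\mathcal S$. Hybrid time domains and solutions are as in [11]. Jump times are denoted by $t_1\le t_2\le\cdots$, with $t_0=0$, and $\limsup|x|$ is taken as $t+j\to\infty$. We omit the jump index when no confusion can arise.

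A solution is *persistent* if it has infinitely many jumps. It *converges to a periodic orbit* if its post-jump states and inter-jump times approach those of a periodic solution, up to a shift of the index.

## III. Neuromorphic controller and hybrid model

Consider the plant $\dot x=Ax+Bu$, $y=Cx$, with $x\in\mathbb R^n$ and scalar $u$ and $y$. The closed loop of [4] has state $q=(x,\xi_1,\xi_2)\in\mathbb R^n\times[0,\Delta]^2$. It flows according to
$$
\dot x=Ax,\qquad \dot\xi_1=-\mu\xi_1+\max(0,y),\qquad \dot\xi_2=-\mu\xi_2+\max(0,-y),\tag{1}
$$
and jumps according to
$$
q^+=(x-\alpha B,\,0,\,\xi_2)\ \text{ if }\xi_1=\Delta,\qquad q^+=(x+\alpha B,\,\xi_1,\,0)\ \text{ if }\xi_2=\Delta.\tag{2}
$$
Here $\alpha,\Delta>0$. In [4] the leak is nonnegative. Theorem 2 also allows $\mu<0$, which describes a self-exciting neuron. By a *solution* we mean any maximal solution with $q(0,0)=(x_0,0,0)$, the initialization used in [4]. Throughout,
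$$
\varepsilon:=\Delta/\alpha,\qquad \xi:=\xi_1-\xi_2\in[-\Delta,\Delta],
$$
so that $\dot\xi=-\mu\xi+y$ during flows.

As observed in [5], the variable $x_c:=x-B\xi/\varepsilon$ does not jump. It satisfies
$$
\dot x_c=(A-BC/\varepsilon)(x_c+B\xi/\varepsilon)+\mu B\xi/\varepsilon .
$$
Hence $x$ is bounded on bounded time intervals, and each neuron fires finitely often on such intervals. Solutions therefore exist for all $t\ge0$, and they are bounded if $A-BC/\varepsilon$ is Hurwitz. The same holds if a bounded disturbance is added to $\dot x$.

At a spike, $|x|+|x^+|\ge\alpha|B|$. Thus any persistent train of spikes of amplitude $\alpha$, however it is generated, gives
$$
\limsup|x|\ge\alpha|B|/2,\qquad \limsup|y|\ge\alpha|CB|/2.\tag{3}
$$
If $A$ has an eigenvalue with positive real part, a bounded solution can stop spiking only when $x$ lies exactly in a proper invariant subspace of $A$. We therefore use (3) as the benchmark for optimality.

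## IV. Main analysis and design

We begin with the setting of [4, Theorem 1]. For $a,\mu>0$, define
$$
b:=(a+\mu)\Delta,\qquad \kappa:=\frac{a}{a+\mu},\qquad \Gamma(p):=p^{1-\kappa}(p-b)^\kappa\quad(p\ge b).
$$
Let $f:[0,\infty)\to[b,\infty)$ be the inverse of $\Gamma$, and let $T(r):=a^{-1}\ln(f(r)/r)$ for $r>0$.

**Theorem 1.** *Consider (1)–(2) with $n=1$, $A=a>0$, $B=C=1$ and $\mu>0$. If $a\Delta\ge\alpha$, then $|x(t,j)|\ge|x_0|$ for all $(t,j)$. If $a\Delta<\alpha$, then*
$$
\Gamma(U)=|U-\alpha|\tag{4}
$$
*has a unique root $U\ge b$. With $r_*:=|U-\alpha|$ and any positive $R\ge\max\{|x_0|,\alpha-b,r_*\}$, the following hold.*

*(i) With $\gamma:=f'(R)\in(0,1)$,*
$$
|x(t,j)|\le U+\gamma^j\,\big||x_0|-r_*\big|\qquad\text{for all }(t,j).
$$
*For all $x_0$ outside a countable set, the solution is persistent, $\limsup|x|=U$, and, if $b\neq\alpha$, it converges to a periodic orbit. The other solutions reach $x=0$ and stay there.*

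*(ii) Every flow interval has length at least $T(R)$, with equality for the first one if $|x_0|=R$.*

*(iii) If $b<\alpha$, then*
$$
\frac{\alpha+a\Delta}{2}\le U\le\frac{\alpha+(a+\mu)\Delta}{2},
$$
*and the inter-spike times of persistent solutions tend to $T(r_*)$. Any persistent spike train of amplitude $\alpha$ whose inter-spike times have lower limit at least $T(r_*)$ gives $\limsup|x|\ge U$ for this plant.*

The hypotheses of [4] imply $b<\alpha$. In that regime, Theorem 1 replaces the bounds $2\alpha$ of [4] and $\alpha$ of [5] by the exact value, which tends to $\alpha/2$ as $\Delta\to0$. By item (iii), the controller attains the best possible trade-off between accuracy and steady-state dwell-time.

**Remark 1.** For $\mu=0$ and $a\Delta<\alpha$, the recursion (8) in the proof holds with $f(r)=r+a\Delta$. Let $r$ be the remainder of $|x_0|$ modulo $\alpha-a\Delta$. If $r=0$, the solution reaches the origin. Otherwise, $\limsup|x|=a\Delta+\max\{r,\alpha-a\Delta-r\}$. Without leak, the steady state thus depends on the initial state.

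For higher-order plants we use the standard hypothesis of high-gain feedback.

**Assumption 1.** $CB=1$, and all roots of $\det(sI-A)\,C(sI-A)^{-1}B$ have negative real part.

Any $CB>0$ reduces to this case by rescaling $B$ and $\alpha$. Write $x=By+W\eta$, where the columns of $W$ form a basis of $\ker C$. Then spikes change $y$ by $\mp\alpha$ and leave $\eta$ unchanged. During flows,
$$
\dot y=ay+c\eta,\qquad \dot\eta=gy+Q\eta,\tag{5}
$$
with $a\in\mathbb R$ and $Q$ Hurwitz. Define
$$
w:=y-cQ^{-1}\eta,\qquad h:=a-cQ^{-1}g,
$$
$$
\beta:=|cQ^{-1}g|+\int_0^\infty|cQ^{-1}e^{Qs}(Q+\mu I)g|\,ds .
$$
We have $\det(-A)=-h\det(-Q)$ and $\det(-Q)>0$. Hence $h=0$ exactly when $A$ is singular. Otherwise, $h>0$ if the number of eigenvalues of $A$ with positive real part is odd, and $h<0$ if it is even.

**Theorem 2.** *Let Assumption 1 hold and fix $\mu\in\mathbb R$. There are $M,\varepsilon_*>0$, depending only on $(A,B,C,\mu)$, such that the following hold whenever $\varepsilon\le\varepsilon_*$. Here*
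$$
\varphi_0:=\frac{w(0,0)}{\alpha-h\Delta},\qquad \delta:=M\varepsilon\ln\Big(2+\frac{|x_0|}{\Delta}\Big).
$$

*(i) If $\mu>0$, every solution satisfies $\limsup|x|\le\alpha|B|+M\Delta$.*

*(ii) If $h\mu>0$, there is a periodic orbit on which the neurons fire alternately at equal intervals $T_*$, with $|T_*-2\varepsilon|\le M\varepsilon^2$. Every solution with $\operatorname{dist}(\varphi_0,\mathbb Z)\ge\delta$ converges to this orbit and satisfies*
$$
\frac{\alpha|B|}{2}\le\limsup|x|\le\frac{\alpha|B|}{2}+M\Delta.\tag{6}
$$

*(iii) If $h>0$ and $\mu>h+2\beta$, then every persistent solution, from any $x_0$, converges to that orbit and satisfies (6).*

*(iv) If $h\mu<0$, every persistent solution with $\operatorname{dist}(\varphi_0,\mathbb Z+\frac12)\ge\delta$ satisfies $\limsup|x|\ge\alpha|B|-M\Delta$.*

*(v) If $h\mu=0$ and $\operatorname{dist}(\varphi_0,\mathbb Z)\ge\delta$, then $\limsup|x|$ is within $M\Delta$ of $\alpha|B|\,(1-\operatorname{dist}(\varphi_0,\mathbb Z))$.*

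The excluded initial states form parallel slabs. For fixed $\alpha$, their volume in any fixed ball is $O(\Delta\ln(1/\Delta))$.

For $\mu>0$ and nonsingular $A$, items (i), (ii) and (iv) give a parity law for persistent solutions starting outside the slabs:
$$
\limsup|x|=\begin{cases}\alpha|B|/2+O(\Delta),&\text{odd number of unstable poles},\\[2pt] \alpha|B|+O(\Delta),&\text{even number of unstable poles}.\end{cases}
$$
In particular, the leading term in (i) cannot be lowered. In the even case, item (ii) shows that reversing the sign of the leak restores the optimal value.

**Remark 2.** If the state is measured, Assumption 1 can be met for every stabilizable pair $(A,B)$ with $B\ne0$. Let $P\succ0$ solve $A^\top P+PA-PBB^\top P+I=0$, and take $C=B^\top P/(B^\top PB)$. Along the zero dynamics, $B^\top Px=0$, so the derivative of $x^\top Px$ is $-|x|^2$.

If only the output matters, a large leak removes both the parity condition and the slabs.

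**Theorem 3.** *Let Assumption 1 hold, and replace the plant flow by $\dot x=Ax+v$, where $v$ is measurable and $|v(t)|\le\bar v$. There are $M,\varepsilon_*>0$, depending only on $(A,B,C)$, with the following property. If*
$$
\varepsilon\le\varepsilon_*,\qquad \mu=\frac{\alpha}{2\Delta},\qquad \chi:=M(\alpha+\bar v)\,\varepsilon\ln(1/\varepsilon)<\alpha,
$$
*then every solution is bounded and satisfies $\limsup|y|\le\alpha/2+\chi$.*

By (3), the term $\alpha/2$ is optimal for persistent solutions. The excess $\chi$, which includes the effect of the disturbance, vanishes as $\Delta\to0$.

Our last result needs no assumption on the plant and also allows a bounded disturbance.

**Proposition 1.** *Let $\mu>0$ and $Y,D>0$. If a solution satisfies $|y|\le Y$, and $|\dot y|\le D$ during flows, then any two of its spikes are separated by at least*
$$
\tau=\frac{\Delta}{Y}\Big(1-e^{-\mu^2\Delta/D}\Big).
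$$

For $\mu>0$, Proposition 1 applies to all solutions in Theorems 2 and 3, and to all solutions whenever $A-BC/\varepsilon$ is Hurwitz. Unlike [5, Theorem 11], it also separates spikes of different neurons.

## V. Numerical examples

The values in this section are computed from the formulas above.

The example of [4] has $a=1$, $\alpha=\mu=0.5$ and $\Delta=0.1$. Equation (4) becomes $U(U-0.15)^2=(0.5-U)^3$, so $U\approx0.305$ and $T(r_*)\approx0.450$. The guaranteed bounds are $1$ in [4] and $0.5$ in [5]. The simulation in [4] reports a peak of $0.375$ and an inter-spike time of $0.341$. This pair satisfies (7) below and is consistent with a transient, which decays slowly because $f'(r_*)\approx0.95$.

Next, let $B=C^\top=(1,0)^\top$ and
$$
A_1=\begin{pmatrix}1&2\\1&-4\end{pmatrix},\qquad A_2=\begin{pmatrix}5&-24\\1&-4\end{pmatrix}.
$$
Both plants have their zero at $-4$. Take $\mu=4$ and $\varepsilon$ small.

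The first plant has one unstable pole, $h=3/2$ and $\beta=1/2$. By Theorem 2(iii), all persistent solutions converge to one orbit of amplitude $\alpha/2+O(\Delta)$.

The second plant has two unstable poles and $h=-1$. Outside the respective slabs, its persistent solutions have ultimate bound $\alpha+O(\Delta)$ for $\mu=4$, and $\alpha/2+O(\Delta)$ for $\mu=-4$.

## VI. Conclusions

We have computed the exact ultimate bound of the two-neuron controller for unstable first-order plants. For minimum-phase plants of relative degree one and small thresholds, we have shown that the leak selects the steady state, in a way that depends on the parity of the number of unstable poles.

Three questions remain. We have not determined the steady state from inside the excluded slabs, except under the condition of Theorem 2(iii). The constants in Theorems 2 and 3 have not been made explicit. Sharp bounds for outputs of higher relative degree are also open.

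## Appendix

**Proof of Theorem 1.** From the state $(r,0,0)$ with $r>0$, we have $x=re^{at}$, $\xi_2=0$ and
$$
\xi_1=\frac{r(e^{at}-e^{-\mu t})}{a+\mu},
$$
which is strictly increasing and unbounded. If $T$ is the firing time and $p=re^{aT}$, then
$$
p\,\big(1-e^{-(a+\mu)T}\big)=b.\tag{7}
$$
Thus $r=p(1-b/p)^\kappa=\Gamma(p)$, so $p=f(r)$ and $T=T(r)$. By (7), $T(r)$ decreases with $r$. After the spike both potentials vanish again. By symmetry, $r_j:=|x(t_j,j)|$ satisfies
$$
r_{j+1}=F(r_j),\qquad F(r):=|f(r)-\alpha|,\tag{8}
$$
as long as $r_j>0$, and the maximum of $|x|$ on the $j$th flow interval is $f(r_j)$. If $r_j=0$, the solution stays at the origin.

The function $\Gamma$ is concave, being a weighted geometric mean of affine functions. With $s=1-b/p\in(0,1)$, the inequality of arithmetic and geometric means gives
$$
\Gamma'(p)=(1-\kappa)s^\kappa+\kappa s^{\kappa-1}>1,\qquad p-b\le\Gamma(p)\le p-\kappa b .
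$$
Also, $p-\Gamma(p)\to\kappa b=a\Delta$ as $p\to\infty$. Hence $f$ is convex, $0<f'<1$ on $(0,\infty)$, and
$$
r+a\Delta\le f(r)\le r+b,\qquad \lim_{r\to\infty}(f(r)-r)=a\Delta.\tag{9}
$$
If $a\Delta\ge\alpha$, then $r_{j+1}\ge r_j$, which proves the first claim.

Let $a\Delta<\alpha$. The function $r-F(r)$ is continuous, strictly increasing, nonpositive at $0$, and tends to $\alpha-a\Delta>0$. Thus $F$ has a unique fixed point $r_*$, and $U=f(r_*)$ is the unique root of (4). For $r\in[0,R]$,
$$
\alpha-f(r)\le\alpha-b\le R,\qquad f(r)-\alpha\le F(R)\le R.
$$
So $F$ maps $[0,R]$ into itself, which proves (ii).

Both $f$ and $F$ are $\gamma$-Lipschitz on $[0,R]$. Hence $|r_j-r_*|\le\gamma^j|r_0-r_*|$, and the bound in (i) follows. Since $F$ is at most two-to-one, only countably many $x_0$ lead to some $r_j=0$. For all other $x_0$, we have $f(r_j)\to U$.

If $b\ne\alpha$, then $F(0)>0$, so $r_*>0$, $U\neq\alpha$ and $T(r_j)\to T(r_*)$. Eventually every spike reverses the sign of $x$ (if $U<\alpha$) or none does (if $U>\alpha$). This gives convergence to a periodic orbit and completes (i).

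If $b<\alpha$, then (9) gives $U-\alpha<r_*$, so $r_*=\alpha-U$. Substituting in (9) yields the bounds in (iii). Moreover, $U=e^{aT(r_*)}(\alpha-U)$.

Finally, suppose that a spike train as in (iii) gives $V:=\limsup|x|<U$. Its post-spike magnitudes have lower limit at least $\alpha-V$. Considering the next pre-spike magnitudes gives $V\ge e^{aT(r_*)}(\alpha-V)>U$, a contradiction. ∎

The next three lemmas allow a disturbance $v$ as in Theorem 3.

**Lemma 1.** *If $\mu>0$, neuron 1 fires only when $y\ge\mu\Delta$, neuron 2 fires only when $y\le-\mu\Delta$, and no two spikes are simultaneous.*

*Proof.* The first spike at a given time ends a flow interval of positive length. On this interval the potentials are continuously differentiable and at most $\Delta$. Any potential that equals $\Delta$ at the end therefore has a nonnegative derivative there, which gives the stated inequality for $y$. The two inequalities are incompatible. Hence only one neuron is at threshold, and neither is after the jump. ∎

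**Proof of Proposition 1.** Let $\Delta':=\Delta e^{-\mu^2\Delta/D}$. We show by induction that both potentials are at most $\Delta'$ at the start of each flow interval. This holds initially.

Consider an interval that ends with a spike of neuron 1, the other case being symmetric. If $y>0$ throughout, then $\xi_2$ does not increase. Otherwise, by Lemma 1, $y$ has a last zero at least $\mu\Delta/D$ before the spike, and after this zero $\dot\xi_2=-\mu\xi_2$. In both cases $\xi_2\le\Delta'$ at the spike, and $\xi_1$ is reset.

The potentials grow at rate at most $Y$, so each flow interval has length at least $(\Delta-\Delta')/Y=\tau$. ∎

From now on Assumption 1 holds. Fix $\lambda>0$ and a quadratic Lyapunov norm $\|\cdot\|$ such that $\|e^{Qs}\|\le e^{-2\lambda s}$ for $s\ge0$. For $n=1$, all terms involving $\eta$ are absent.

**Lemma 2.** *There are $k_0,\varepsilon_0>0$, depending only on the plant, such that if $\varepsilon\le\varepsilon_0$ and $|\mu|\varepsilon\le1$, every solution satisfies*
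$$
|y|\le k_0\big(e^{-\lambda t}|x_0|+\alpha+\bar v\big),\qquad \|\eta\|\le k_0\big(e^{-\lambda t}|x_0|+\Theta\big),
$$
*where $\Theta:=(1+|\mu|)\Delta+\bar v$.*

*Proof.* The variables $z:=y-\xi/\varepsilon$ and $\tilde\eta:=\eta+\varepsilon gz$ do not jump, and $|y-z|\le\alpha$. With $v_\eta$ the $\eta$-component of $v$,
$$
\dot z=-\frac z\varepsilon+\dot y-\frac{(1-\mu\varepsilon)\xi}{\varepsilon^2},\qquad
\dot{\tilde\eta}=Q\tilde\eta-\varepsilon Qgz+\varepsilon g\dot y+\mu g\xi+v_\eta .
$$
Put $Z=|z|$ and $E=\|\tilde\eta\|$. For $\varepsilon\le1$, (5) gives $|\dot y|=O(Z+E+\alpha+\bar v)$. Hence, for some $k>0$ depending only on the plant, almost everywhere
$$
\dot Z\le-Z/\varepsilon+k(Z+E+\bar v+\alpha/\varepsilon),\qquad \dot E\le-2\lambda E+k\varepsilon(Z+E)+k\Theta .
$$
For $V:=E+4k\varepsilon^2Z$ and small $\varepsilon$, it follows that
$$
\dot V\le-(2\lambda-k\varepsilon-4k^2\varepsilon^2)E-(3k\varepsilon-4k^2\varepsilon^2)Z+O(\Theta)\le-\lambda V+O(\Theta).
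$$
Thus $E=O(e^{-\lambda t}|x_0|+\Theta)$. Substituting this bound gives
$$
\dot Z\le-\frac{Z}{2\varepsilon}+O\big(e^{-\lambda t}|x_0|+\Theta+\alpha/\varepsilon\big),
$$
so $Z=O(e^{-\lambda t}|x_0|+\alpha+\bar v)$ for small $\varepsilon$. The claims follow from $|y|\le Z+\alpha$ and $\eta=\tilde\eta-\varepsilon gz$. ∎

**Lemma 3.** *Let $\mu>0$. Suppose that $y$ is bounded and that $|\dot y|\le D$ during flows for all large $t$. Then, for any $S>0$ with $DS<\alpha$,*
$$
\limsup|y|\le DS+Y_0,\qquad Y_0:=\max\Big\{\alpha-\mu\Delta,\ \frac{\mu\Delta}{1-e^{-\mu S}}\Big\}.
$$

*Proof.* By symmetry it suffices to bound $Y:=\limsup y$. Suppose $Y>DS+Y_0$. Choose $\nu>0$ with $Y-\nu-DS>Y_0$ and $2\nu<\alpha-DS$. Choose $(t,j)$ with $y(t,j)>Y-\nu$ and $t>S$, so late that $y<Y+\nu$ and $|\dot y|\le D$ from time $t-S$ on.

If $t_j\ge t-S$, then $y(t_j,j)>Y-\nu-DS$. The spike at $t_j$ cannot come from neuron 2, since Lemma 1 would give $y(t_j,j)\le\alpha-\mu\Delta\le Y_0$. It cannot come from neuron 1 either, since the preceding output would exceed $Y-\nu-DS+\alpha>Y+\nu$.

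Hence the solution flows on $[t-S,t]$, with $y>Y_0$. Then $\xi_1(t,j)>Y_0(1-e^{-\mu S})/\mu\ge\Delta$, which is impossible. ∎

**Proof of Theorem 3.** Since $\mu\varepsilon=1/2$, Lemma 2 applies. Every solution is bounded, and eventually $|\dot y|\le D:=k_1(\alpha+\bar v)$, where $k_1$ depends only on the plant.

Let $\varepsilon\le1/e$ and $S=2\varepsilon\ln(1/\varepsilon)$. Then $e^{-\mu S}=\varepsilon$, so
$$
Y_0=\frac{\alpha}{2(1-\varepsilon)}\le\frac\alpha2+\alpha\varepsilon .
$$
With $M=2k_1+1$, we have $DS+\alpha\varepsilon\le\chi<\alpha$, and Lemma 3 gives the result. ∎

**Proof of Theorem 2.** Dividing $q$ by $\alpha$, we may assume $\alpha=1$ and $\Delta=\varepsilon$. All constants, including those in $O(\cdot)$, depend only on $(A,B,C,\mu)$, and $\varepsilon$ is small in terms of them.

Let $\bar t:=\lambda^{-1}\ln(2+|x_0|/\varepsilon)$. By Lemma 2,
$$
y=O(1),\qquad \eta=O(\varepsilon),\qquad x=By+O(\varepsilon)\qquad\text{for }t\ge\bar t.\tag{10}
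$$
For $\mu>0$, apply Lemma 3 with $D=O(1)$ and $S=2\varepsilon$. Then $Y_0\le1$, and (10) proves (i).

*Step 1: the phase.* Let $N$ be the number of spikes of neuron 1 so far, minus that of neuron 2. Put $L:=1-h\varepsilon$ and
$$
\varphi:=N+\frac{w-h\xi}{L}.
$$
A spike of neuron 1 changes $(N,w,\xi)$ by $(1,-1,-\varepsilon)$, and a spike of neuron 2 has the opposite effect. Thus $\varphi$ does not jump. By (5), $\dot w=hy$, and therefore
$$
\dot\varphi=\frac{h\mu}{L}\,\xi,\qquad\varphi(0)=\varphi_0.\tag{11}
$$
By (10) and (11), there is $K\ge1$ such that
$$
|\dot\varphi|\le K\varepsilon\quad(t\ge0),\qquad |y-(\varphi-N)|+|\mu|\varepsilon\le K\varepsilon\quad(t\ge\bar t).\tag{12}
$$
We write $\rho(t):=\operatorname{dist}(\varphi(t),\mathbb Z)$.

*Step 2: onset of alternation.* Say that *a cycle starts* when $\xi_1=\xi_2=0$ and $N=\lfloor\varphi\rfloor$. Consider a time interval after $\bar t$ on which $\rho\ge2K\varepsilon$. On it, $m:=\lfloor\varphi\rfloor$ is constant.

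If $N\le m$, then (12) gives $y>0$ and $\dot\xi_1\ge\varepsilon$. If $N\ge m+1$, it gives $y<0$ and $\dot\xi_2\ge\varepsilon$. So at most one time unit passes without a spike.

While $N\le m$, neuron 2 has no input and can fire at most once, because its potential then stays at zero. Since $|N-m|=O(1)$, the counter reaches $m+1$ after $O(1)$ spikes, the last of them from neuron 1. Then $\xi_1$ stays at zero, neuron 2 fires next, and a cycle starts. If initially $N\ge m+1$, the symmetric argument leads to $N=m+1$ with both potentials zero, and one more spike starts a cycle.

Thus a cycle starts within a constant time $n_0$, provided $\rho\ge2K\varepsilon$ for that long. Set $K_1:=(n_0+5)K$. By (12), if $\rho(t')\ge K_1\varepsilon$ at some $t'\ge\bar t$, then a cycle starts by time $t'+n_0$ with $\rho\ge5K\varepsilon$.

We choose $M\ge K/\lambda+K_1/\ln2$, so that
$$
|\varphi(\bar t)-\varphi_0|+K_1\varepsilon\le\delta.\tag{13}
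$$

*Step 3: one cycle.* Suppose that a cycle starts after $\bar t$ with $\theta:=\varphi-N\in[5K\varepsilon,1-5K\varepsilon]$. Then $\rho\ge3K\varepsilon$ for the next two time units. Within this time, neurons 1 and 2 fire in turn and a new cycle starts, with a value $\theta^+$ such that $|\theta^+-\theta|\le2K\varepsilon$.

By (12), $\dot\xi_1$ is within $3K\varepsilon$ of $\theta$ during the first flow interval, and $\dot\xi_2$ is within $3K\varepsilon$ of $1-\theta$ during the second. On each interval the other potential is zero, and the active one satisfies $\int\xi_\ell\,dt=\int_0^\varepsilon\xi_\ell\,d\xi_\ell/\dot\xi_\ell$. Integrating (11) gives
$$
\theta^+-\theta=\frac{h\mu\varepsilon^2}{2L}\Big(\frac1{\theta+d_1}-\frac1{1-\theta+d_2}\Big),\qquad|d_1|,|d_2|\le3K\varepsilon .
$$
The expression in parentheses is a fraction with numerator $1-2\theta+d_2-d_1$ and denominator in $(0,1]$. Consequently, if $h\mu\ne0$ and $|\theta-\frac12|\ge4K\varepsilon$, then
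$$
\operatorname{sign}(\theta^+-\theta)=\operatorname{sign}\big(h\mu(\tfrac12-\theta)\big),\qquad|\theta^+-\theta|\ge|h\mu|K\varepsilon^3/L.\tag{14}
$$

If $h\mu=0$, then $\varphi$ is constant. Under the hypothesis of (v), cycles repeat forever, and $y$ alternates between $\theta+O(\varepsilon)$ and $\theta-1+O(\varepsilon)$, with $\theta=\varphi_0-\lfloor\varphi_0\rfloor$. Together with (10), this proves (v).

*Step 4: locking when $h\mu>0$.* Call a solution *captured* if $\rho(t')\ge K_1\varepsilon$ for some $t'\ge\bar t$. By (13), the solutions in (ii) are captured. Such solutions exist, for example with $x_0=B/2$.

For a captured solution, (14) shows that $|\theta-\frac12|$ decreases by at least a fixed amount per cycle as long as it is at least $4K\varepsilon$. Once below that value, it never exceeds $6K\varepsilon$. Cycles therefore continue forever, and eventually $y=\pm\frac12+O(\varepsilon)$. Now (10) and (3) give (6).

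*Step 5: convergence to one orbit.* For a captured solution, let $\tilde x_j:=\operatorname{sign}(y(t_j,j))\,x(t_j,j)$. By Step 4, for all large $j$ these points lie in
$$
\Omega:=\{x:|x-B/2|\le K_2\varepsilon\},
$$
with $K_2$ independent of the solution. They satisfy $\tilde x_{j+1}=\mathcal P(\tilde x_j)$, where $\mathcal P(x):=B-e^{A\mathcal T(x)}x$ and $\mathcal T(x)$ is the firing time from $(x,0,0)$.

Before that spike, $\xi_1(\varepsilon s)=\varepsilon\zeta(s,x,\varepsilon)$, where
$$
\zeta(s,x,\varepsilon):=\int_0^se^{-\mu\varepsilon(s-s')}Ce^{\varepsilon As'}x\,ds',\qquad\zeta(s,x,0)=sy .
$$
By the implicit function theorem, $\zeta(\sigma,x,\varepsilon)=1$ defines a smooth function $\sigma(x,\varepsilon)$ on a fixed neighborhood of $(B/2,0)$, with $\sigma(x,0)=1/y$. For $x\in\Omega$, $\zeta$ is strictly increasing in $s\in[0,3]$, so $\mathcal T=\varepsilon\sigma$.

Let $J(x,\varepsilon):=\int_0^\sigma\zeta\,ds$. This function is smooth, and $J(x,0)=1/(2y)$. Using $\dot w=hy=h(\dot\xi_1+\mu\xi_1)$ and (5), the map $\mathcal P$ takes the form
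$$
w\mapsto L-w-h\mu\varepsilon^2J(x,\varepsilon),\qquad
\eta\mapsto-\eta-\varepsilon\Big(g+\frac{Q\eta}{y}\Big)+\varepsilon^2\Lambda(x,\varepsilon),
$$
where $\Lambda$ is smooth and $y=w+cQ^{-1}\eta$. On $\Omega$ we have $y=\frac12+O(\varepsilon)$ and $\eta=O(\varepsilon)$. Hence, in the coordinates $(w,\eta)$, the Jacobian of $-\mathcal P$ is
$$
\begin{pmatrix}1-2h\mu\varepsilon^2+O(\varepsilon^3)&O(\varepsilon^2)\\ O(\varepsilon^2)&e^{2\varepsilon Q}+O(\varepsilon^2)\end{pmatrix}.
$$
Its operator norm with respect to $|w|+\sqrt\varepsilon\,\|\eta\|$ is at most
$$
\max\big\{1-2h\mu\varepsilon^2+O(\varepsilon^{5/2}),\ e^{-4\lambda\varepsilon}+O(\varepsilon^{3/2})\big\}\le1-h\mu\varepsilon^2 .
$$
Since $\Omega$ is convex, $\mathcal P$ shrinks distances between points of $\Omega$ by this factor. Thus $(\tilde x_j)$ is a Cauchy sequence. Its limit $x_*$ is a fixed point of $\mathcal P$, and it is the only one in $\Omega$.

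The solution from $(x_*,0,0)$ is periodic, with post-spike states $\pm x_*$ and inter-spike time $T_*=\varepsilon\sigma(x_*,\varepsilon)=2\varepsilon+O(\varepsilon^2)$. Every captured solution converges to it. This proves (ii).

*Step 6: proof of (iii).* We first sharpen the estimate on $\eta$. Let $H(s):=a+c(sI-Q)^{-1}g$. With $z$ as in Lemma 2,
$$
\varepsilon\dot z=\varepsilon(ay+c\eta)-y+\mu\xi,\qquad \varepsilon z=\varepsilon y-\xi .
$$
Take Laplace transforms of these equations and of $\dot\eta=gy+Q\eta$. Up to a term due to $x_0$, the signal $cQ^{-1}\eta$ is then the response to $\xi$ of
$$
\big[cQ^{-1}(sI-Q)^{-1}g\,(s+\mu)\big]\cdot\frac1{1+\varepsilon s-\varepsilon H(s)} .
$$
The first factor equals $cQ^{-1}g+cQ^{-1}(sI-Q)^{-1}(Q+\mu I)g$, so its $L^\infty$ gain is $\beta$. Since $(1+\varepsilon s)^{-1}$ has gain $1$ and $H$ has finite gain, a Neumann series shows that the second factor is stable with gain at most $1+O(\varepsilon)$. The term due to $x_0$ has a stable, strictly proper rational transform, so it decays.

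Fix $\beta'>\beta$ with $\omega:=\mu-h-2\beta'>0$. For small $\varepsilon$, every solution eventually satisfies $|cQ^{-1}\eta|\le\beta'\varepsilon$.

Suppose that a persistent solution is not captured. Then $|\varphi-m|<K_1\varepsilon$ for a fixed integer $m$ and all $t\ge\bar t$, so $y=m-N+O(\varepsilon)$. Put $\psi:=L(\varphi-m)$. Then $\dot\psi=h\mu\xi$, and eventually
$$
|y-\psi-h\xi|\le\beta'\varepsilon\qquad\text{whenever }N=m.\tag{15}
$$
By Lemma 1, each spike fired at $N\ne m$ moves $N$ towards $m$. Hence spikes are fired at $N=m$ at arbitrarily late times. Take one after (15) has become valid. By symmetry, we may assume it comes from neuron 1.

At this spike $y\ge\mu\varepsilon$, so (15) gives $\psi\ge(\beta'+\omega)\varepsilon$. Afterwards $y=-1+O(\varepsilon)$, so neuron 2 fires within time $O(\varepsilon)$, during which $\psi$ changes by $O(\varepsilon^2)$. We reach a state with
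$$
N=m,\qquad\xi_1=\xi_2=0,\qquad\psi\ge(\beta'+\omega/2)\varepsilon.\tag{16}
$$
From such a state, as long as $y>0$, we have $\xi=\xi_1\ge0$. Then $\psi$ does not decrease, and (15) gives $y\ge\omega\varepsilon/2$. So $y$ stays positive until the next spike, which exists by persistence and comes from neuron 1.

On this flow interval $\dot\xi_1\le y=O(\varepsilon)$. Thus $\xi_1\ge\varepsilon/2$ for a time bounded below by a positive constant, and $\psi$ gains at least $k_2\varepsilon$ for a constant $k_2>0$. It then loses $O(\varepsilon^2)$ before neuron 2 fires. We are back in (16), with $\psi$ larger by at least $k_2\varepsilon/2$.

Repeating this argument contradicts $|\varphi-m|<K_1\varepsilon$. Every persistent solution is therefore captured, and Steps 4 and 5 prove (iii).

*Step 7: proof of (iv).* Let $h\mu<0$. Suppose that $K_1\varepsilon\le\rho(t')\le\frac12-K_1\varepsilon$ at some $t'\ge\bar t$. By Step 2 and (12), a cycle starts within time $n_0$ with $5K\varepsilon\le\rho\le\frac12-5K\varepsilon$. By (14), the value of $\rho$ at cycle starts then decreases by at least a fixed amount per cycle until it is below $5K\varepsilon$. Hence $\rho$ falls below $K_1\varepsilon$ in finite time, and until then
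$$
\rho\le\rho(t')+(n_0+2)K\varepsilon\le\rho(t')+K_1\varepsilon.\tag{17}
$$
By (13), $\rho(\bar t)\le\frac12-K_1\varepsilon$, so $\rho<K_1\varepsilon$ at some time $t\ge\bar t$. Applying (17) at each later time at which $\rho=K_1\varepsilon$ shows that $\rho\le2K_1\varepsilon$ from then on.

By (12), $y$ is eventually within $O(\varepsilon)$ of an integer. Each spike changes $y$ by $1$, so $|y|\ge1-O(\varepsilon)$ either just before or just after it. For a persistent solution, (10) gives $\limsup|x|\ge|B|-O(\varepsilon)$. This proves (iv) and completes the proof. ∎
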